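\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,algo2e]{algorithm2e}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\amb}{\mathrm{amb}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\fl}{\mathrm{fl}}

\title{Classification with Abstention in Quasi-Polynomial Time:\\
Halfspaces and Polytopes under Smoothed and Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
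\maketitle

\begin{abstract}
We study the computational cost of minimizing abstention under two class-conditional error constraints, with every risk measured in $0$--$1$ loss. The labels are arbitrary. The features may follow any subgaussian distribution perturbed by Gaussian noise, or any log-concave distribution, and a Boolean version with bit flips is also covered. For halfspaces, we give an algorithm whose errors are at most $(1+\gamma)\alpha_j+\epsilon$ and whose abstention is within $\epsilon$ of the optimum at levels $\alpha_0,\alpha_1$. For fixed $\gamma$ and noise level, it runs in time quasi-polynomial in the dimension $d$ and in $1/\epsilon$. The guarantee extends to polytopes with $k$ facets, in time quasi-polynomial in $k$, if the errors of the comparator are summed over its facets. At zero error levels this is no restriction. In particular, intersections of $k$ halfspaces are PAC learnable in time $d^{\operatorname{polylog}(k/\epsilon)}$ under every subgaussian distribution with a constant level of Gaussian smoothing. Earlier bounds for this setting were exponential in a power of $k/\epsilon$ or of $d$.
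\end{abstract}

\section{Introduction}

A diagnostic or screening system that may refer a case to a human can keep both its false positives and its false negatives rare. The price is the number of referrals. \citet{lei} formulated the resulting problem: choose an acceptance region for each class, bound the two class-conditional errors by $\alpha_0$ and $\alpha_1$, and make the overlap of the regions as unlikely as possible. \citet{kdh} determined its distribution-free statistical rate up to logarithmic factors.

The learner that attains this rate solves a constrained $0$--$1$ optimization problem, for which no efficient method is known even with linear rules. \citet{kdh} therefore pass to surrogate losses, and they leave two questions open. Can one give computational guarantees beyond the convex setting? Can a surrogate guarantee be turned into a guarantee on the excess $0$--$1$ ambiguity? Some assumption on the features appears necessary, since the case of halfspaces with $\alpha_0=\alpha_1=0$ already contains distribution-free learning of DNF formulas \citep{kkm,kt}.

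In this work, we address both questions for halfspaces and polytopes under an assumption close to the worst case. An adversary picks any subgaussian feature distribution, a small amount of noise is added, and the adversary then labels the \emph{perturbed} points in any way. The feature distribution is unknown. It may have exponentially many modes and be nearly singular with respect to every Gaussian. We also treat all log-concave distributions.

We first state a \textit{quasi-polynomial approximation scheme} for the abstention problem, together with its consequences for Neyman--Pearson classification and PAC learning. We then describe the learner. It solves a hinge-loss linear program over learned features, and the features are chosen so that the surrogate controls the $0$--$1$ risks. Finally, we show how to find the features. The search rests on a dichotomy. Either the mass of a class varies slowly across a given facet, and the facet may be blurred at a small relative cost, or that mass has a large Fourier coefficient, which reveals a better approximation of the facet's normal.

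\section{Related Work}

The closest algorithmic work concerns reliable learning \citep{kkm}, which is the case of zero error levels. For one halfspace under the standard Gaussian marginal, \citet{drz} obtain time $d^{O(\log(1/\epsilon))}2^{\poly(1/\epsilon)}$, with a better bound for nearly balanced halfspaces. They also prove a statistical query (SQ) lower bound of $d^{\Omega(\log(1/\epsilon))}$. \citet{dikm} treat reliable learning of Gaussian multi-index models. They show that time $d^{\Theta(\log(k/\epsilon))}$ is sufficient, and necessary for SQ algorithms, to learn intersections of $k$ halfspaces from positive data with a Gaussian reference measure. In that setting their exponent is smaller than ours. In contrast, we require no reference measure, and we allow positive error levels.

Intersections of halfspaces can be learned in time $d^{\poly(\log k,1/\epsilon)}$ under the Gaussian and the uniform Boolean distributions \citep{kos,kane}. Smoothed distributions were studied by \citet{kkmeka} and \citet{ckkms}. The latter reach error $\mathrm{opt}+\epsilon$ in time $d^{\poly(k,1/\epsilon)}$ at a constant noise level. The soft-margin algorithm of \citet{pv} applies to smoothed distributions with noiseless labels and takes time $2^{\widetilde O(\sqrt d)}$. To our knowledge, this was the best bound for general smoothed distributions when $k$ and $1/\epsilon$ are polynomial in $d$. We reduce it to $2^{\operatorname{polylog}d}$. Under log-concave marginals, \citet{dkm} and \citet{zheng} give robust learners for multi-index models and for affine halfspaces. Their guarantees concern the overall error, which does not control the two class-conditional errors separately.

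Finally, several of our tools have precedents. Hinge-loss programs over one-sided polynomial approximations are due to \citet{kt}, and polynomial regression inside a band to \citet{daniely}. Random walks along guessed, weakly correlated directions appear in \citet{massart} and \citet{drz}. \citet{mss} bound random tensor contractions by matrix concentration. Our log-concave argument uses an iterated Poincar\'e inequality \citep{aw} and Appell polynomials, which were used for clustering by \citet{ll} and appear, along with cumulant bounds, in recent work on the KLS conjecture \citep{bkl,bk}. What we add is the Fourier dichotomy, and a way to decode a large Fourier coefficient under an unknown marginal.

\section{Problem Setting}

Let $(X,Y)$ take values in $\R^d\times\{0,1\}$, with $d\ge2$, marginal $P_X$ and class-conditional laws $P_0,P_1$. We are given $\pi>0$ with $\pi_j:=\P(Y=j)\ge\pi$ for both $j$. A pair of rules $h_0,h_1:\R^d\to\{0,1\}$ predicts $j$ where only $h_j$ equals one, and abstains where both do. Points accepted by neither rule may be given any label. Following \citet{kdh}, define
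\[
R_j(h_j):=P_j(h_j(X)=0),\qquad R_{\amb}(h_0,h_1):=P_X(h_0(X)=h_1(X)=1).
\]
For randomized rules, $\overline R_j$ and $\overline R_{\amb}$ denote averages over the auxiliary randomness $\zeta$.

We write $|\cdot|$ for the Euclidean norm and $C$ for universal constants. Call $Z$ \emph{$s$-subgaussian} if $\E|u\cdot(Z-\E Z)|^l\le(s\sqrt l)^l$ for all unit vectors $u$ and all $l\ge1$.

\begin{assumption}\label{ass}
For a known $\psi\ge2$, one of the following holds.
\begin{itemize}
\item[(G)] $X=Z+\sigma G$, where $\sigma>0$ is known, $Z$ is $\psi\sigma$-subgaussian, and $G\sim\mathcal N(0,I)$ is independent of $Z$.
\item[(B)] $X$ is obtained from a $\psi$-subgaussian $Z\in\{-1,1\}^d$ by flipping each coordinate independently with probability $\sigma\in[1/\psi,1/2]$, and $\psi\ge\log d$.
\item[(L)] $X$ has a log-concave density, and $\psi\ge\log d$.
\end{itemize}
The learner knows which case holds. Nothing is assumed about $Y$ given $X$.
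\end{assumption}

\begin{definition}[Polytopes and facet-wise error]
Let $\mathcal H_k$ consist of the rules $h(x)=\prod_i\one\{w_i\cdot x\le t_i\}$ with at most $k$ factors and $w_i\neq0$, including the constant $\one$. In case (B), the $w_i$ have integer entries of size at most $2^\psi$. Put
\[
R_j^\Sigma(h):=\sum_iP_j(w_i\cdot X>t_i),\qquad
R^{\Sigma,*}_{\amb}:=\inf\bigl\{R_{\amb}(h_0,h_1):h_j\in\mathcal H_k,\ R_j^\Sigma(h_j)\le\alpha_j\text{ for }j=0,1\bigr\}.
\]
\end{definition}

We have $R_j\le R_j^\Sigma\le kR_j$. Hence, if $k=1$ or $\alpha_0=\alpha_1=0$, then $R^{\Sigma,*}_{\amb}$ equals the optimal ambiguity $R^*_{\amb}$ under the usual constraints $R_j(h_j)\le\alpha_j$. In general, a learner run at levels $k\alpha_j$ competes with $R^*_{\amb}$.

We work with real arithmetic, and count linear programs and singular vectors as polynomial-time primitives. Every time bound also bounds the number of observations and the cost of evaluating the output.

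\medskip\noindent\textbf{Normalization.}
Using $\poly(d,\psi,1/\delta)$ observations, we subtract the empirical mean, divide by $\sigma$ in case (G), and whiten in case (L) so that $I\preceq\operatorname{Cov}X\preceq2I$. After multiplying $\psi$ by a constant, the following hold with probability $1-\delta/10$. In all cases, $|\E X|\le1$ and $\E(u\cdot X)^2\le2\psi^2$ for unit $u$. Moreover,
\begin{align}
\E|u\cdot X|^l&\le(\psi\sqrt l)^l &&\text{in cases (G) and (B)},\label{eq:subg}\\
\operatorname{Var}g(X)&\le\psi^2\,\E|\nabla g(X)|^2 &&\text{for smooth $g$ in case (L)}.\label{eq:poincare}
\end{align}
The last line uses the theorem of \citet{klartag} that an isotropic log-concave law has Poincar\'e constant at most $C\log d$. We then call $P_X$ \emph{normalized}.

\section{Quasi-Polynomial Guarantees}

In this section, $\gamma\in(0,1]$, $\epsilon,\delta\in(0,1)$, $\alpha_0,\alpha_1\ge0$, and
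\begin{equation}\label{eq:time}
\mathsf T:=d^{\,\poly\left(\psi,\ 1/\gamma,\ \log(k/(\epsilon\delta\pi))\right)},
\end{equation}
where the polynomial is universal.

\subsection{Classification with Abstention}

\begin{theorem}[Abstention]\label{thm:main}
Under Assumption~\ref{ass}, there is an algorithm that runs in time $\mathsf T$ and outputs randomized rules $(\widetilde h_0,\widetilde h_1)$ such that, with probability at least $1-\delta$,
\[
\overline R_j(\widetilde h_j)\le(1+\gamma)\alpha_j+\epsilon,\quad j\in\{0,1\},
\qquad\text{and}\qquad
\overline R_{\amb}(\widetilde h_0,\widetilde h_1)\le R^{\Sigma,*}_{\amb}+\epsilon .
\]
\end{theorem}

Taking $\alpha_0=\alpha_1=0$ and $\gamma=1$ gives a fully reliable learner that competes with all pairs of polytopal acceptance regions.

\begin{remark}
Levels $\alpha_j\in(0,1)$ can be met exactly by the mixing device of \citet{kdh}. Take $\epsilon=\gamma\min_j\alpha_j$ and replace each $\widetilde h_j$ by $\one$ with probability $2\gamma/(1+2\gamma)$. Then $\overline R_j\le\alpha_j$ and $\overline R_{\amb}\le R^{\Sigma,*}_{\amb}+5\gamma$.
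\end{remark}

\begin{remark}
Case (B) contains the uniform distribution, where the bound on the weights can be dropped. By \citet{ddfs}, every halfspace agrees, outside an $\epsilon_1$ fraction of the cube, with one whose integer weights are at most $\sqrt d\exp(O(\log^3(1/\epsilon_1)))$. It suffices to take $\epsilon_1=\epsilon\pi/(2k)$, enlarge $\psi$ accordingly, and use levels $\alpha_j+\epsilon$.
\end{remark}

\subsection{Neyman--Pearson Classification and PAC Learning}

The same method applies to a single rule that predicts class $0$ exactly where it equals one.

\begin{theorem}[Neyman--Pearson classification]\label{thm:np}
Under Assumption~\ref{ass}, there is an algorithm that runs in time $\mathsf T$ and outputs a randomized rule $\widetilde h$ such that, with probability at least $1-\delta$,
\[
\overline R_0(\widetilde h)\le(1+\gamma)\alpha_0+\epsilon
\qquad\text{and}\qquad
\E_\zeta P_1(\widetilde h=1)\le\inf_{h\in\mathcal H_k:\,R_0^\Sigma(h)\le\alpha_0}P_1(h=1)+\epsilon .
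\]
\end{theorem}

\begin{corollary}[Smoothed learning of polytopes]\label{cor:pac}
Assume (G) or (B). Let $\operatorname{err}(h):=\P(h(X)\ne\one\{Y=0\})$ and $\mathrm{opt}:=\inf_{h\in\mathcal H_k}\operatorname{err}(h)$. In time $d^{\poly(\psi,1/\gamma,\log(k/(\epsilon\delta)))}$ one can find, with probability at least $1-\delta$, a deterministic rule with
\[
\operatorname{err}(\widehat h)\le(1+\gamma)\,k\cdot\mathrm{opt}+\epsilon .
\]
In particular, $\mathcal H_k$ is PAC learnable in time $d^{\poly(\psi,\log(k/(\epsilon\delta)))}$.
\end{corollary}

\begin{remark}
Each feature of these bounds meets a known obstacle, already in case (G).
\begin{itemize}
\item[(i)] For SQ algorithms, the exponent must grow with $\log(1/\epsilon)$ in Theorem~\ref{thm:np}, even if $k=1$ and $\alpha_0=0$ \citep{drz}. It must grow polynomially with $1/\gamma$, since $k=1$ and $\gamma=\epsilon$ give agnostic learning of Gaussian halfspaces \citep{dkpz}.
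\item[(ii)] An exponent polylogarithmic in $\psi$ would give distribution-free learning of CNF formulas in quasi-polynomial time. Indeed, every law on the cube is $O(\sqrt d)$-subgaussian, and clauses are halfspaces that tolerate noise of size $1/\poly(d)$.
\item[(iii)] Replacing $R_0^\Sigma$ by $R_0$ in Theorem~\ref{thm:np} would give distribution-free learning of conjunctions to error $(1+\gamma)\mathrm{opt}+\epsilon$ in quasi-polynomial time. To see this, encode $z\in\{0,1\}^d$ by $X_i=\pm Mz_i+G_i$, with independent signs and $M=C\sqrt{\log(d/\epsilon)}$. Then (G) holds with $\psi=O(M)$, and $\{z_i=0\ \forall i\in S\}$ agrees with $\{|X_i|\le M/2\ \forall i\in S\}$ with probability $1-\epsilon$.
\end{itemize}
We know of no algorithm for either of the last two tasks.
\end{remark}

\section{Surrogate Formulation and Learned Features}

Let $\mathcal F_0,\mathcal F_1$ be finite-dimensional linear spaces of score functions. A large value of $f_j\in\mathcal F_j$ is read as evidence against class $j$. Draw $n$ fresh observations from each of $P_X,P_0,P_1$, and write $\widehat\E,\widehat\E_0,\widehat\E_1$ for the three empirical means. Let $(\widehat f_0,\widehat f_1)$ solve the linear program
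\begin{equation}\label{eq:lp}
\begin{aligned}
\underset{(f_0,f_1)\in\mathcal F_0\times\mathcal F_1}{\mathrm{minimize}}\quad&\widehat\E\,(1-f_0-f_1)_+\\
\mathrm{subject\ to}\quad&\widehat\E_j\,(f_j)_+\le(1+\gamma)\alpha_j+\epsilon/2,\qquad j\in\{0,1\}.
\end{aligned}
\end{equation}
In the variables $1-f_j$, the constraints are the hinge constraints of \citet{kdh}, and the objective is a variant of their additive surrogate. We round with one shared variable $\zeta$, uniform on $(0,1)$:
\begin{equation}\label{eq:round}
\widetilde h_0:=\one\{\widehat f_0\le\zeta\},\qquad\widetilde h_1:=\one\{\widehat f_1\le1-\zeta\}.
\end{equation}
The surrogate risks bound the $0$--$1$ risks of these rules for any choice of spaces. The difficulty is to make the program nearly lossless against the best polytopes. The next theorem provides spaces that do so.

\begin{theorem}[Learned majorants]\label{thm:features}
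Let $P_X$ be normalized, and let $F\in[0,1]$ be a response observed together with $X$. For $\gamma\in(0,1]$ and $\epsilon,\tau,\delta\in(0,1)$, Algorithm~\ref{alg} runs in time $d^{\poly(\psi,1/\gamma,\log(1/(\epsilon\tau\delta)))}$ and outputs a spanning set of a linear space $\mathcal F$ with the following property. For every fixed unit vector $w$ and $t\in\R$, with probability at least $1-\delta$, some $f\in\mathcal F$ satisfies
\begin{itemize}
\item[(a)] $f(x)\ge\one\{w\cdot x>t\}$ for every $x\in\R^d$;
\item[(b)] $\E[Ff(X)]\le(1+\gamma)\,\E[F\,\one\{w\cdot X>t-\tau\}]+\epsilon$;
\item[(c)] $\E(f(X)-2)_+\le\epsilon$.
\end{itemize}
\end{theorem}

We apply it with $F=\one\{Y=j\}$ to obtain $\mathcal F_j$. A sum of $k$ such functions majorizes the complement of a polytope and still lies in $\mathcal F_j$. The linear program thus combines the facets for us, and $k$ enters the exponent only through the accuracy and the confidence.

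\section{Feature Search and Computational Guarantees}

The search uses the following subroutine. Under a smoothed marginal, a polynomial can correlate with a fast oscillation only if it has large derivatives in the direction of the oscillation. The subroutine reads that direction from the derivatives. In case (L), cumulants play the same role.

\begin{proposition}[Direction finder]\label{prop:finder}
Let $P_X$ be normalized and $\eta\in(0,1/100]$. Put $\omega_0:=3\sqrt{\psi\log(1/\eta)}$, let $\Omega\ge\omega_0$, and let $D$ be the least even integer that is at least $(16\psi\Omega)^2$. There are numbers $b=1/\poly(D)$ and $p_0=d^{-\poly(D)}$, and a randomized procedure running in time $d^{\poly(D)}$, with the following property. Given i.i.d.\ copies of $(X,F)$, where $F$ is complex and $|F|\le1$, it outputs a unit vector $\widehat u$ such that $\P(\widehat u\cdot u\ge b)\ge p_0$ for every unit vector $u$ satisfying at least one of
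\begin{itemize}
\item[(i)] $\E(\Omega\,u\cdot X)^D/D!>4^{-D}$;
\item[(ii)] $\bigl|\E[Fe^{\ii\omega u\cdot X}]\bigr|\ge\eta$ for some $\omega\in[\omega_0,\Omega]$.
\end{itemize}
\end{proposition}

We use it with
\begin{equation}\label{eq:par}
\epsilon':=\frac{\epsilon}{100},\qquad m:=\Bigl\lceil\log\frac1{\epsilon'}\Bigr\rceil,\qquad\eta:=\frac{\epsilon'\gamma}{100m^3},\qquad\Omega:=\frac{100m^3\omega_0}{\gamma},
\end{equation}
so that $D=\poly(\psi,1/\gamma,\log(1/\epsilon))$. The remaining parameters are
\[
\theta_*:=\frac{\tau\sqrt{\epsilon'}}{5\psi},\qquad B:=\frac{3\psi}{\sqrt{\epsilon'}},\qquad N:=\Bigl\lceil\frac4{b^2}\log\frac1{\theta_*}\Bigr\rceil,\qquad p_*:=p_0\cdot\frac{\eta\theta_*}{2\psi\Omega}\cdot\frac{b\theta_*}2 .
\]

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{Feature search}\label{alg}
$V\leftarrow\{0\}$\;
\For{each of $\lceil p_*^{-N}\log(1/\delta)\rceil$ independent runs}{
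 $v\leftarrow0$\;
 \For{$N$ steps}{
  Draw $\lambda$ uniformly from $[0,\Omega/\theta_*]$ and $s$ uniformly from $[0,1]$\;
  Obtain $\widehat u$ from Proposition~\ref{prop:finder}, using fresh data and the response $Fe^{\ii\lambda v\cdot X}$\;
  $v\leftarrow v+s\widehat u$, and add $v$ to $V$\;
 }
}
Partition $\R$ into $\lceil2B/\theta_*\rceil$ intervals of length $\theta_*$ that cover $[-B,B]$, and one outer cell\;
\textbf{Output:} the functions $x^\beta\,\one\{v\cdot x\in I\}$, for all $v\in V$, all cells $I$, and all monomials $x^\beta$ of degree at most $D$
\end{algorithm2e}

The intuition behind the algorithm is as follows. Suppose that $v$ is at distance $\theta$ from the unknown normal $w$. On a thin slab orthogonal to $v$, a polynomial of degree $D$ can follow a version of the halfspace blurred at a scale somewhat smaller than $\theta$. This blurring is costly only if the mass weighted by $F$ drops sharply near the boundary. A sharp drop forces $\E[Fe^{\ii\lambda w\cdot X}]$ to be large at some frequency $\lambda$ between $\omega_0/\theta$ and $\Omega/\theta$. Such a frequency is far too high for polynomials of degree $D$. However, the factor $e^{\ii\lambda v\cdot X}$ is known and can be moved into the response. What remains oscillates in the direction $w-v$ at frequency at most $\Omega$, and the direction finder improves $v$.

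\section{Conclusion}

Mild smoothing, or log-concavity, makes near-optimal abstention with halfspaces and polytopes possible in quasi-polynomial time under arbitrary labels. A convex surrogate gives $0$--$1$ guarantees once its features are adapted to the data. The result has limits. The learner is improper, the polynomial in the exponent is large, and the sample size is far above the minimax one. For $k>1$ and positive error levels, the comparator is charged facet by facet. Whether this charge can be removed under log-concave marginals, and whether the exponent can be reduced to $O(\log(k/\epsilon))$ for fixed $\psi$ and $\gamma$, remain open.

\appendix
\section*{Appendix}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:np} and Corollary~\ref{cor:pac}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize $P_X$. Fix $h_0^*,h_1^*\in\mathcal H_k$ with $R_j^\Sigma(h_j^*)\le\alpha_j$ and ambiguity at most $R^{\Sigma,*}_{\amb}+\epsilon/2$. Put $\epsilon_1:=\epsilon\delta\pi/(100k)$.

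\medskip\noindent\textbf{Choice of $\tau$:}
We need every facet of $h_0^*$ and $h_1^*$, written with a unit normal, to satisfy
\begin{equation}\label{eq:band}
\P(t-\tau<w\cdot X\le t)\le\epsilon_1 .
\end{equation}
In case (G) the density of $w\cdot X$ is at most one. The same holds in case (L), because a univariate log-concave density with variance at least one is bounded by one \citep[Lemma~5.5]{lv}. In both cases take $\tau=\epsilon_1$. In case (B), the thresholds of the original integer halfspaces can be taken to be half-integers, so the band is empty for $\tau=2^{-\psi-1}/\sqrt d$. Here $\log(1/\tau)=O(\psi)$.

\medskip\noindent\textbf{A feasible comparator:}
Obtain $\mathcal F_j$ from Theorem~\ref{thm:features} with $F=\one\{Y=j\}$, accuracy $\epsilon_1$ and failure probability $\delta/(20k)$. With probability $1-\delta/10$, every facet of each $h_j^*$ has a majorant in $\mathcal F_j$. Let $f_j^*\in\mathcal F_j$ be the sum of these majorants. By (a)--(c) and \eqref{eq:band},
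\[
f_j^*\ge1-h_j^*,\qquad\E_{P_j}f_j^*\le(1+\gamma)\alpha_j+\frac{3\epsilon}{100},\qquad\E_{P_j}(f_j^*-2k)_+\le\frac{\epsilon\delta}{100}.
\]
Let $n=\lceil C(\dim\mathcal F_0+\dim\mathcal F_1+k^2)\log(2/\delta)/\epsilon^2\rceil$. With probability $1-\delta/10$, a total of $O(n/\pi)$ draws supplies the three samples in \eqref{eq:lp}. Apply Hoeffding's inequality to $\min\{f_j^*,2k\}$ and Markov's inequality to $(f_j^*-2k)_+$, each with deviation $\epsilon/10$. It follows that $(f_0^*,f_1^*)$ is feasible for \eqref{eq:lp} with probability $1-4\delta/10$. Since $(1-f_0^*-f_1^*)_+\le h_0^*h_1^*$ pointwise,
\begin{equation}\label{eq:opt}
\widehat\E(1-\widehat f_0-\widehat f_1)_+\le\widehat\E\,h_0^*h_1^*.
\end{equation}

\medskip\noindent\textbf{Rounding:}
For every $x$, the rules \eqref{eq:round} satisfy
\[
\P_\zeta(\widetilde h_j(x)=0)\le(\widehat f_j(x))_+,\qquad
\P_\zeta(\widetilde h_0(x)=\widetilde h_1(x)=1)\le(1-\widehat f_0(x)-\widehat f_1(x))_+ .
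\]
The sets $\{f\le c\}$, with $f\in\mathcal F_j$ and $c\in\R$, have VC dimension at most $\dim\mathcal F_j+1$. Intersections of one such set from each space have VC dimension $O(\dim\mathcal F_0+\dim\mathcal F_1)$. Hence, with probability $1-\delta/10$, all these sets and the set $\{h_0^*h_1^*=1\}$ have empirical probabilities within $\epsilon/4$ of the true ones, in all three samples. Averaging over $\zeta$ and using the constraints of \eqref{eq:lp} together with \eqref{eq:opt}, we obtain
\[
\overline R_j(\widetilde h_j)\le(1+\gamma)\alpha_j+3\epsilon/4,\qquad
\overline R_{\amb}(\widetilde h_0,\widetilde h_1)\le R_{\amb}(h_0^*,h_1^*)+\epsilon/2 .
\]
The failure probabilities sum to less than $\delta$, and the running time has the form \eqref{eq:time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Minimize $\widehat\E_1(1-f_0)_+$ over $f_0\in\mathcal F_0$, subject to the constraint for $j=0$ in \eqref{eq:lp}, and output $\widetilde h=\one\{\widehat f_0\le\zeta\}$. Let $h_0^*$ be within $\epsilon/2$ of the infimum. The function $f_0^*$ constructed above is feasible and satisfies $(1-f_0^*)_+\le h_0^*$. Also, $\P_\zeta(\widetilde h(x)=1)\le(1-\widehat f_0(x))_+$. The same uniform convergence bound finishes the proof.
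\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
Run the algorithm of Theorem~\ref{thm:np}, with $\pi=\epsilon$ and its time capped at $\mathsf T$, for every multiple $\alpha_0$ of $\epsilon$ in $[0,k+1]$. For each output draw $O(\log(2/\delta)/\epsilon)$ values of $\zeta$. Add the two constant rules, and select the best candidate on a fresh sample.

If some $\pi_j<\epsilon$, a constant rule has error below $\epsilon$. Otherwise, take $h^*\in\mathcal H_k$ with $\operatorname{err}(h^*)\le\mathrm{opt}+\epsilon/k$, and consider the run with $kR_0(h^*)\le\alpha_0\le kR_0(h^*)+\epsilon$. Its error, averaged over $\zeta$, is at most $(1+\gamma)k\cdot\mathrm{opt}+5\epsilon$. By Markov's inequality, each draw of $\zeta$ gives an error at most $\epsilon$ above this average with probability at least $\epsilon/2$. Rescaling $\epsilon$ and $\delta$ gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:features} [Learned majorants]}

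\begin{proof}
Let $\varphi(\lambda):=\E[Fe^{\ii\lambda w\cdot X}]$. For a vector $v$, write $w-v=\theta u$ with $\theta\ge0$ and $|u|=1$. Call $v$ \emph{final} if $\theta\le\theta_*$, or if $\theta_*<\theta\le1$ and both
\begin{equation}\label{eq:final}
\frac{\E(\Omega\,u\cdot X)^D}{D!}\le4^{-D}
\qquad\text{and}\qquad
|\varphi(\omega/\theta)|\le2\eta\quad\text{for all }\omega\in[\omega_0,\Omega].
\end{equation}

\noindent\textbf{The search visits a final vector:}
Suppose that $\theta\le1$ and $v$ is not final. If the first condition in \eqref{eq:final} fails, then $u$ satisfies alternative (i) of Proposition~\ref{prop:finder}. Suppose that the second fails. Since $\varphi$ is $2\psi$-Lipschitz, $|\varphi|\ge\eta$ on a subinterval of $[\omega_0/\theta,\Omega/\theta]$ of length $\eta/(2\psi)$. The variable $\lambda$ falls in it with probability at least $\eta\theta_*/(2\psi\Omega)$. In that event, the identity
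\[
\varphi(\lambda)=\E\bigl[(Fe^{\ii\lambda v\cdot X})\,e^{\ii(\lambda\theta)u\cdot X}\bigr]
\]
shows that $u$ satisfies alternative (ii) for the response used by the algorithm.

In either case, with probability at least $p_*$ we have $\widehat u\cdot u\ge b$ and $s\in[b\theta/2,b\theta]$. Then
\[
|w-v-s\widehat u|^2\le\theta^2-2sb\theta+s^2\le(1-b^2/2)\theta^2 .
\]
A run starts at $\theta=1$, and $N$ such steps give $\theta\le\theta_*$. Each run therefore visits a final vector with probability at least $p_*^N$, and $V$ contains one with probability at least $1-\delta$. The parameter choices give the stated running time.

Fix a final $v\in V$. We may define $f$ by any polynomial of degree at most $D$ on each slab $\{v\cdot x\in I\}$. On the outer cell set $f=1$. Since $|v|\le2$, this cell has probability at most $8\psi^2/B^2\le\epsilon'$. For $x$ in any other slab, let $a=a(x)$ be the left endpoint of its interval. Then
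\begin{equation}\label{eq:slab}
|w\cdot x-a|\le\theta_*+\theta|u\cdot x|.
\end{equation}

\noindent\textbf{Case (I): $\theta\le\theta_*$.}
Set $r(x):=4(w\cdot x-a)^2/\tau^2$ and $f:=\one\{a>t-\tau/2\}+r$. Since $r\ge1$ whenever $|w\cdot x-a|\ge\tau/2$,
\[
\one\{w\cdot x>t\}\le f(x)\le\one\{w\cdot x>t-\tau\}+2r(x).
\]
By \eqref{eq:slab}, the integral of $r$ over the inner slabs is at most $24\psi^2\theta_*^2/\tau^2\le\epsilon'$. This proves (a)--(c).

\medskip\noindent\textbf{Case (II): $\theta>\theta_*$ and \eqref{eq:final} holds.}
Let $S(x):=(w\cdot x-t)/\theta$ and $\rho(A):=\E[F\one\{S(X)\in A\}]$. Then $|\widehat\rho(\omega)|=|\varphi(\omega/\theta)|\le2\eta$ on $[\omega_0,\Omega]$. Let $\Phi$ be the function of Lemma~\ref{lem:gap}. With $r(x):=(w\cdot x-a)/\theta$, set
\[
f(x):=\sum_{l<D}\Phi^{(l)}\Bigl(\frac{a-t}\theta\Bigr)\frac{r(x)^l}{l!}+\frac{(\Omega r(x))^D}{D!}.
\]
Since $D$ is even and $|\Phi^{(D)}|\le\Omega^D$, Taylor's theorem gives
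\[
\Phi(S(x))\le f(x)\le\Phi(S(x))+2(\Omega r(x))^D/D!.
\]
The left inequality proves (a). By \eqref{eq:slab}, $|r(x)|\le1+|u\cdot x|$. By \eqref{eq:final}, the integral of $(\Omega r)^D/D!$ over the inner slabs is therefore at most
\[
2^{D-1}\bigl(\Omega^D/D!+4^{-D}\bigr)\le2^{-D}\le\epsilon'.
\]
As $\Phi\le2$, this proves (c). Finally, Lemma~\ref{lem:gap} gives
\[
\E[Ff(X)]\le\int\Phi\,d\rho+3\epsilon'\le(1+\gamma)\,\E[F\one\{w\cdot X>t\}]+9\epsilon',
\]
which proves (b).
\end{proof}

\section{Proof of Proposition~\ref{prop:finder} [Direction finder]}

The procedure first replaces $F$ by its real or its imaginary part, chosen at random. At the cost of a factor two in $p_0$, we may thus assume that $F$ is real and that alternative (ii) holds with $\eta/2$ in place of $\eta$. Note that $4^{-D}\le\eta^2$ and $e^{-\omega_0^2/(4\psi)}\le\eta^2$. We write $\|\cdot\|_2$ for the norm of $L^2(P_X)$.

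\subsection{Smoothed Marginals: Cases (G) and (B)}

Let $\mathcal P$ be the space of polynomials of degree at most $D$, multilinear in case (B). Write $c(p)$ for the vector of monomial coefficients of $p$. For every $P\in\mathcal P$, real or complex,
\begin{equation}\label{eq:mb}
\E\bigl[\|\nabla^lP(X)\|_{\HS}^2\,\big|\,Z\bigr]\le(D\psi)^l\,\E\bigl[|P(X)|^2\,\big|\,Z\bigr].
\end{equation}
For $l=1$, expand $P$ in the orthonormal product basis of the conditional law. This gives the factor $D$ in case (G). In case (B) it gives $D/s^2$, where $s^2:=4\sigma(1-\sigma)\ge1/\psi$. Iterating proves \eqref{eq:mb}.

By \eqref{eq:subg},
\begin{equation}\label{eq:taylor}
\frac{\|(\Omega\,u\cdot X)^D\|_2}{D!}\le\Bigl(\frac{e\sqrt2\,\psi\Omega}{\sqrt D}\Bigr)^D\le4^{-D}.
\end{equation}
Hence alternative (i) cannot occur. Fix $u$ and $\omega$ as in (ii).

\medskip\noindent\textbf{Replacing the response by a polynomial:}
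Let $q$ be the Taylor polynomial of degree $D-1$ of $e^{\ii\omega u\cdot x}$. In case (B), reduce it to the multilinear polynomial with the same values on the translated cube. Then $|c(q)|\le A:=(3d\Omega)^D$, and $\|e^{\ii\omega u\cdot X}-q\|_2\le4^{-D}$ by \eqref{eq:taylor}.

The procedure draws $n$ observations and computes the real $p\in\mathcal P$ that minimizes $\widehat\E(F-p)^2+\mu|c(p)|^2$, where $\sqrt\mu:=\eta/(16A)$. Comparison with zero gives $|c(p)|\le\mu^{-1/2}$. The normal equations state that $\widehat\E[(F-p)P]=\mu\,c(p)\cdot c(P)$ for all $P\in\mathcal P$. Taking $P=p$ and $P=q$ gives
\[
\widehat\E p^2\le1,\qquad|\widehat\E[(F-p)q]|\le\eta/16 .
\]
The quantities $\E p^2$, $\E[(F-p)q]$, $\E(\partial_u^lp)^2$ and $\E\|\nabla^lp\|_{\HS}^2$ are linear combinations of the moments $\E X^\beta$ and $\E[FX^\beta]$ of degree at most $2D$, with coefficients of total size $d^{\poly(D)}$. Apply Chebyshev's inequality and \eqref{eq:subg} to each of these moments. For $n=d^{\poly(D)}$, with probability at least $1/2$, all four quantities are within $\eta\Omega^{-2D}/16$ of their empirical versions, for every $l\le D$. On this event, $\|p\|_2^2\le2$ and
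\begin{equation}\label{eq:corr}
\bigl|\E[p(X)e^{\ii\omega u\cdot X}]\bigr|\ge\frac\eta2-\frac\eta8-3\cdot4^{-D}\ge\frac\eta4 .
\end{equation}

\noindent\textbf{A large directional derivative:}
With probability $1/2$, the procedure simply outputs a random signed coordinate vector. This settles every $u$ with $\|u\|_\infty\ge\kappa:=1/(2\Omega^2\sqrt{D\psi})$. For the remaining $u$, we claim that
\begin{equation}\label{eq:shift}
\bigl|\E[p(X)e^{\ii\omega u\cdot X}]\bigr|\le3e^{-\omega^2/(4\psi)}\sum_{l=0}^D\frac{\Omega^l}{l!}\|\partial_u^lp\|_2 .
\end{equation}
Put $\xi:=\omega u$. In case (G), shifting the Gaussian integral gives
\[
\E[p(X)e^{\ii\xi\cdot X}]=e^{-\omega^2/2}\,\E[e^{\ii\xi\cdot Z}p(X+\ii\xi)],
\]
and Taylor expansion of $p$ proves \eqref{eq:shift}.

In case (B), we may undo the translation, which changes the expectation by a factor of modulus one. Let $m_a:=\E[X_a\mid Z]$, so that $1-m_a^2=s^2$. Conditional independence and multilinearity give
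\[
\E[p(X)e^{\ii\xi\cdot X}\mid Z]=\prod_a(\cos\xi_a+\ii m_a\sin\xi_a)\cdot\E[p(X+y)\mid Z],\qquad
y_a:=\frac{\ii s^2\tan\xi_a}{1+\ii m_a\tan\xi_a}.
\]
Since $|\xi_a|\le1/2$, the product has modulus $\prod_a(1-s^2\sin^2\xi_a)^{1/2}\le e^{-\omega^2/(4\psi)}$, and $|y_a-\ii s^2\xi_a|\le2\xi_a^2$. Thus $y':=y-\ii s^2\xi$ satisfies $|y'|\le2\Omega^2\kappa=(D\psi)^{-1/2}$. Let $P:=p(\cdot+\ii s^2\xi)$, which does not depend on $Z$. Expanding $P(X+y')$ in $y'$ and using \eqref{eq:mb} gives $\E|p(X+y)|\le e\|P\|_2$. Expanding $P$ in $\xi$ now proves \eqref{eq:shift}.

If $\|\partial_u^lp\|_2\le\Omega^{-l}$ held for all $l\ge1$, then the right side of \eqref{eq:shift} would be at most $10\eta^2<\eta/4$, contradicting \eqref{eq:corr}. Hence $\|\partial_u^lp\|_2>\Omega^{-l}$ for some $1\le l\le D$.

\medskip\noindent\textbf{Extracting the direction:}
The procedure guesses $l$ and forms the $l$-linear map
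\[
T(y_1,\dots,y_l):=n^{-1/2}\bigl(\partial_{y_1}\cdots\partial_{y_l}p(X^{(i)})\bigr)_{i\le n}\in\R^n,
\]
where $X^{(i)}$ are the sample points. We have $|T(u,\dots,u)|^2\ge\Omega^{-2l}/2$. For independent standard Gaussian vectors $g_1,\dots,g_l$, \eqref{eq:mb} gives
\[
\E_g|T(g_1,\dots,g_l)|^2=\widehat\E\|\nabla^lp\|_{\HS}^2\le3(D\psi)^l .
\]
Lemma~\ref{lem:contract} applies with $\beta=1/(\Omega\sqrt{6D\psi})$ and completes the proof in these two cases.\qed

\subsection{Log-Concave Marginals: Case (L)}

With the notation of Lemma~\ref{lem:cum}, define
\[
T_l:=\psi^{-l}\,\E[FA_l(X)]\quad(0\le l\le D),\qquad K_l:=\frac{\kappa_l}{l!\,(2\psi)^l}\quad(3\le l\le D).
\]
That lemma gives $\|T_l\|_{\HS}\le1$ and $\|K_l\|_{\fl}\le1$. Write $T_l[u]:=\langle T_l,u^{\otimes l}\rangle$, define $K_l[u]$ likewise, and put $b_0:=1/(4\sqrt D)$.

\medskip\noindent\textbf{Some tensor correlates with $u$:}
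Suppose that $|T_l[u]|\le b_0^l$ for $1\le l\le D$ and $|K_l[u]|\le b_0^l$ for $3\le l\le D$. We show that both alternatives then fail. Let $S:=u\cdot X$, so that $|\E S|\le1$ and $1\le\operatorname{Var}S\le\psi^2$. Define
\[
H(z):=\exp\Bigl(z\,\E S+\frac{z^2}2\operatorname{Var}S+\sum_{l=3}^DK_l[u](2\psi z)^l\Bigr),\qquad
Q(z):=\sum_{l=0}^DT_l[u](\psi z)^l .
\]
Up to order $D$, the Taylor coefficients of $H$ are those of $\E e^{zS}$, and the coefficients of $HQ$ are those of $\E[Fe^{zS}]$.

Let $r:=\sqrt D/\psi\ge16\Omega$. On $|z|\le r$, the sum inside $H$ has modulus at most $1/4$. Hence $|H|\le e^D$ there, and also $|Q|\le2$. Cauchy's estimate gives
\[
\E(\Omega S)^D/D!\le(e\Omega/r)^D\le4^{-D},
\]
so (i) fails. For $\omega\in[\omega_0,\Omega]$, compare $\E[Fe^{\ii\omega S}]$ and $(HQ)(\ii\omega)$ with their common Taylor polynomial of degree $D-1$. This gives
\[
\bigl|\E[Fe^{\ii\omega S}]\bigr|\le|(HQ)(\ii\omega)|+4^{-D}+\sum_{l\ge D}2e^D16^{-l}\le3e^{-\omega^2/2}+5\cdot4^{-D}<\frac\eta2,
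\]
so (ii) fails as well. Consequently, for $u$ as in the proposition, $|T_l[u]|>b_0^l$ for some $l\ge1$ or $|K_l[u]|>b_0^l$ for some $l\ge3$.

\medskip\noindent\textbf{Extracting the direction:}
Each entry of these tensors is a polynomial of degree at most $D+1$ in the moments $\E X^\beta$ and $\E[FX^\beta]$ of degree at most $D$, with coefficients of total size $D^{O(D)}$. By Lemma~\ref{lem:cum}(b) and the moment--cumulant formula, moments of degree at most $2D$ are bounded by $D^{O(D)}$. Hence, with probability at least $1/2$, plug-in estimates from $d^{\poly(D)}$ observations are within $b_0^D/2$ of all the tensors in Hilbert--Schmidt norm.

The procedure guesses one tensor and applies Lemma~\ref{lem:contract} to its estimate. The estimate of $T_l$ is viewed as a scalar $l$-linear form, and the lemma applies with $\beta=b_0/4$. The estimate of $K_l$ is viewed as an $(l-2)$-linear map into matrices with the operator norm. By Lemma~\ref{lem:cum}(c) and $l\le3(l-2)$, the lemma applies with $\beta=b_0^3/(4\sqrt{2D\log(2d)})$. Since $\log d\le\psi\le D$, both values are $1/\poly(D)$.\qed

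\section{Auxiliary Results}

\begin{lemma}[A gap in the spectrum permits blurring]\label{lem:gap}
Use the parameters \eqref{eq:par}. There is a smooth function $\Phi$ with $\one\{s>0\}\le\Phi(s)\le2$ and $|\Phi^{(D)}|\le\Omega^D$ that has the following property. If $\rho$ is a nonnegative measure on $\R$ of mass at most one, and $\widehat\rho(\omega):=\int e^{\ii\omega s}d\rho(s)$ satisfies $|\widehat\rho|\le2\eta$ on $[\omega_0,\Omega]$, then
\[
\int\Phi\,d\rho\le(1+\gamma)\,\rho((0,\infty))+6\epsilon'.
\]
\end{lemma}

\begin{proof}
Note that $m\ge5$. Let $S_0$ have density proportional to $(\sin(s/m)/(s/m))^{2m}$. This function is at least $1/2$ on $[-1,1]$, so the normalizing factor is at most one. Therefore
\[
\P(|S_0|>3m)\le2\int_{3m}^\infty(m/s)^{2m}ds\le e^{-m}\le\epsilon'.
\]
The characteristic function of $S_0$ vanishes outside $[-2,2]$. Put $\Xi:=2S_0/\Omega$ and $\Delta:=6m/\Omega$. Then $\P(|\Xi|>\Delta)\le\epsilon'$, and the characteristic function $\chi$ of $\Xi$ vanishes outside $[-\Omega,\Omega]$. Define
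\[
\Phi(s):=\P(s+\Xi>-\Delta)+\epsilon'.
\]
The bounds on $\Phi$ are immediate, and the derivative bound follows by Fourier inversion.

The convolution of $\rho$ with the law of $\Xi$ has the nonnegative density
\[
g(s)=\frac1{2\pi}\int_{-\Omega}^\Omega e^{-\ii\omega s}\widehat\rho(\omega)\chi(\omega)\,d\omega,
\]
where, within this proof, $\pi$ is the usual constant. The frequencies $|\omega|\ge\omega_0$ contribute at most $\eta\Omega=\epsilon'\omega_0$. In the remaining integral, replace $e^{-\ii\omega s}$ by its Taylor polynomial of degree $m-1$. For $|s|\le1/\omega_0$, the error is at most $\omega_0/(\pi\,m!)\le\epsilon'\omega_0$. Since $\Delta\le1/\omega_0$, there is thus a real polynomial $q$ of degree less than $m$ with $|g-q|\le2\epsilon'\omega_0$ on $J:=[-\Delta,1/\omega_0]$.

Markov's polynomial inequality gives $\max_J|q'|\le2m^2|J|^{-1}\max_J|q|$. Integrating $|q|$ over an interval of length $|J|/(2m^2)$ next to its maximum yields $\max_J|q|\le4m^2|J|^{-1}\int_J|q|$. With $U(a):=\int_a^\infty g$, we obtain
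\[
\max_Jg\le4m^2\omega_0\,U(-\Delta)+10m^2\omega_0\epsilon'.
\]
Since $8\Delta m^2\omega_0\le\gamma/2$,
\[
U(-\Delta)-U(\Delta)\le2\Delta\max_Jg\le\frac\gamma2U(-\Delta)+\frac54\epsilon'.
\]
Hence $U(-\Delta)\le(1+\gamma)(U(\Delta)+5\epsilon'/4)$. The claim follows from $U(\Delta)\le\rho((0,\infty))+\epsilon'$ and $\int\Phi\,d\rho\le U(-\Delta)+\epsilon'$.
\end{proof}

\begin{lemma}[Random contraction]\label{lem:contract}
Let $T$ be an $l$-linear map from $(\R^d)^l$ to a Euclidean space, or to a space of matrices with the operator norm. Draw independent standard Gaussian vectors $g_1,\dots,g_l$ and a uniform index $a\in[l]$. Let $\Lambda$ be a linear functional of norm one with $\Lambda T(g_1,\dots,g_l)=\|T(g_1,\dots,g_l)\|$. Define $z\in\R^d$ by
\[
z\cdot y=\Lambda T(g_1,\dots,g_{a-1},y,g_{a+1},\dots,g_l),
\]
and output $\widehat u:=z/|z|$. If $\beta\in(0,1]$ and a unit vector $u$ satisfy $\|T(u,\dots,u)\|\ge\beta^l\,\E\|T(g_1,\dots,g_l)\|>0$, then
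\[
\P(\widehat u\cdot u\ge\beta/6)\ge\exp\bigl(-Cl(\beta^{-2}+\log d)\bigr).
\]
\end{lemma}

\begin{proof}
Scale $T$ so that $\E\|T(g_1,\dots,g_l)\|=1$. For unit vectors $y_i$, conditioning on the values $g_i\cdot y_i$ and applying Jensen's inequality gives
\begin{equation}\label{eq:inj}
\|T(y_1,\dots,y_l)\|\le2^{l/2}.
\end{equation}
Put $\lambda:=4/\beta$ and $N_a:=\E\|T(g_1+\lambda u,\dots,g_a+\lambda u,g_{a+1},\dots,g_l)\|$. Then $N_0=1$, and $N_l\ge4^l$ by Jensen's inequality. Let $a\ge1$ be the least index with $N_a\ge4^a$. Consider the random seminorm
\[
q(y):=\|T(g_1+\lambda u,\dots,g_{a-1}+\lambda u,y,g_{a+1},\dots,g_l)\|,\qquad\bar q:=\E_{g_a}q(g_a).
\]
By the triangle inequality, $\E[\lambda q(u)-2\bar q]\ge N_a-3N_{a-1}\ge1$. By \eqref{eq:inj}, $\E(\lambda q(u))^2\le(2d+2\lambda^2)^l$. The Cauchy--Schwarz inequality therefore shows that $\lambda q(u)>2\bar q$ with probability at least $(2d+2\lambda^2)^{-l}$. On this event $\bar q>0$, and $q(g_a)\le2\bar q$ with conditional probability at least $1/2$.

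Suppose that both events occur. Run the procedure with index $a$ on the shifted inputs, using $y:=g_a+4\lambda u$ in position $a$. The resulting $z$ satisfies $z\cdot y=q(y)$ and $|z\cdot y'|\le q(y')$ for all $y'$. Hence
\[
4\lambda\,z\cdot u=q(y)-z\cdot g_a\ge4\lambda q(u)-2q(g_a)\ge4\bar q .
\]
Averaging $|z\cdot y'|\le q(y')$ over a standard Gaussian $y'$ gives $|z|\le1.26\,\bar q$. Thus $\widehat u\cdot u\ge\beta/6$.

It remains to remove the shift, whose squared norm is $M\le(l+15)\lambda^2$. By Cauchy--Schwarz, an event of probability $p$ under the shifted Gaussian law has probability at least $p^2e^{-M}$ under the standard one. The index $a$ is drawn with probability $1/l$, and the bound follows.
\end{proof}

For a symmetric tensor $K$ of order $l\ge2$, let $\|K\|_{\fl}$ be the largest operator norm among its flattenings into $d^a\times d^{l-a}$ matrices, $1\le a<l$.

\begin{lemma}[Appell and cumulant tensors]\label{lem:cum}
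Let $P_X$ be normalized in case (L), and let $M(\xi):=\E e^{\xi\cdot X}$. Define symmetric tensors by the expansions at zero
\[
\frac{e^{\xi\cdot x}}{M(\xi)}=\sum_{l\ge0}\langle A_l(x),\xi^{\otimes l}\rangle,\qquad\log M(\xi)=\sum_{l\ge1}\frac{\langle\kappa_l,\xi^{\otimes l}\rangle}{l!}.
\]
\begin{itemize}
\item[(a)] For every symmetric tensor $W$ of order $l$, $\E\langle A_l(X),W\rangle^2\le\psi^{2l}\|W\|_{\HS}^2$.
\item[(b)] For $l\ge2$, $\|\kappa_l\|_{\fl}\le l!\,(2\psi)^l$.
\item[(c)] For every symmetric tensor $K$ of order $l\ge3$ and independent standard Gaussian vectors $g_i$,
\[
\E\|K(g_1,\dots,g_{l-2},\cdot,\cdot)\|_{\mathrm{op}}\le(2l\log(2d))^{(l-2)/2}\|K\|_{\fl}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Iterating \eqref{eq:poincare} gives $\E p^2\le\sum_{a\ge0}\psi^{2a}\|\E\nabla^ap\|_{\HS}^2$ for every polynomial $p$. We have $\E\nabla_x^a[e^{\xi\cdot X}/M(\xi)]=\xi^{\otimes a}$. Comparing degrees in $\xi$ shows that, for $p=\langle A_l,W\rangle$, the tensor $\E\nabla^ap$ equals $W$ if $a=l$ and vanishes otherwise.

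(b) A polynomial that is homogeneous of degree $a$ in $\xi$ and degree $c$ in $\xi'$ equals $\langle\xi^{\otimes a},W\xi'^{\otimes c}\rangle$ for a unique matrix $W$ that is symmetric within its row indices and within its column indices. Give it the norm $\|W\|_{\mathrm{op}}$. This norm is submultiplicative, since a product of polynomials corresponds to a Kronecker product composed with orthogonal projections.

Consider
\[
\frac{M(\xi+\xi')}{M(\xi)M(\xi')}=1+\sum_{a,c\ge1}\E\bigl[\langle A_a(X),\xi^{\otimes a}\rangle\langle A_c(X),\xi'^{\otimes c}\rangle\bigr].
\]
By (a) and Cauchy--Schwarz, the term of bidegree $(a,c)$ has norm at most $\psi^{a+c}$. Now take logarithms. On the left, the term of bidegree $(a,c)$ is the $d^a\times d^c$ flattening of $\kappa_{a+c}$ divided by $a!\,c!$. On the right, it is a sum over pairs of compositions of $a$ and $c$ with equally many parts. There are at most $2^{a+c}$ such pairs, and each contributes norm at most $\psi^{a+c}$. This proves (b).

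(c) We use the bound $\E\|\sum_ig_iW_i\|_{\mathrm{op}}\le\sqrt{2v\log(d_1+d_2)}$ for $d_1\times d_2$ matrices $W_i$ and independent standard normal $g_i$, where $v=\max\{\|\sum_iW_iW_i^\top\|_{\mathrm{op}},\|\sum_iW_i^\top W_i\|_{\mathrm{op}}\}$ \citep[Theorem~4.1.1]{tropp}. Place all flattenings of the contracted tensor $K(g,\cdot,\dots,\cdot)$ in one block-diagonal matrix. For this matrix, $d_1+d_2\le(2d)^l$. Each block of the two sums defining $v$ is the Gram matrix of a flattening of $K$, so $v\le\|K\|_{\fl}^2$. Hence
\[
\E\|K(g,\cdot,\dots,\cdot)\|_{\fl}\le\sqrt{2l\log(2d)}\,\|K\|_{\fl}.
\]
Applying this $l-2$ times proves (c).
\end{proof}

\end{document}
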